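# Zero mode of chiral Lévy matrices: localization transition at $\mu=2/\ln N$ and multifractality on both sides

Claude

*Autonomous unpublished manuscript*

## Abstract

An $(N-1)\times N$ matrix $X$ with independent entries of tail exponent $\mu$ defines a chiral Lévy matrix with one zero mode $\psi$, the ground state of $X^\dagger X$. We determine the Inverse Participation Ratios $Y_q$ of this eigenvector for all $q>0$. For complex isotropic stable entries, we obtain its exact law for every $N$ and every $0<\mu\le2$: up to a common factor, the numbers $|\psi(i)|^\mu$ are independent exponential variables. For real symmetric or complex isotropic stable entries, $\psi$ is ergodic at every fixed $\mu$, including the Cauchy value. For these entries, and also for real pure power-law entries, we prove a sharp transition on the scale $\mu=2T/\ln N$. For $0<T<1$ the zero mode is localized with Poisson–Dirichlet weights, and $Y_q$ diverges below the threshold $q_c=T$, which can exceed $1/2$. For $T>1$ it is delocalized and multifractal. At $T=1$ the fractal dimensions are $D(q)=1+\frac{q\ln q}{1-q}$ for $0<q<1$, which is not the Strong Multifractality spectrum.

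## I. Introduction

The spreading of a normalized vector $\psi$ over $N$ sites is described by its Inverse Participation Ratios (I.P.R.) and by the associated fractal dimensions [3],

$$Y_q=\sum_{i=1}^N|\psi(i)|^{2q}=N^{(1-q)D(q)+o(1)} .\tag{1}$$

An ergodic vector has $D(q)=1$. A localized vector has $Y_2$ of order one, but its small components can still make $Y_q$ diverge below some threshold $q_c$. For Lévy matrices, Cizeau and Bouchaud [2] argued that the criteria $q=2$ and $q=1/2$ give two different transitions.

Monthus [1] studied all $q>0$ through a strong disorder expansion for the square of the Lévy matrix. The expansion predicts that every eigenvector is localized when the tail exponent satisfies $\mu<1$, and that at finite energy

$$D(q)=\frac{1-q/q_c}{1-q}\quad\text{for } q<q_c=\frac{\mu}{2}.\tag{2}$$

Cauchy matrices would then be critical, with the Strong Multifractality spectrum $q_c=1/2$.

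Complete localization is now known to fail. For fixed $\mu$ outside a countable set, the eigenvectors near zero energy are delocalized [4,5]. See [6] for the mobility edge and [8] for singular vectors of non-symmetric matrices. Under the same restriction on $\mu$, Aggarwal, Lopatto and Marcinek [7] found the limiting moments of finitely many components of the median eigenvector. Two further results concern null vectors of rectangular matrices. Girko [9] computed the law of the ratio of two components for stable entries, and Nguyen and Vu [10] proved Gaussian behavior for sub-Gaussian entries.

The limit theorems among these results keep the entry law fixed. They do not say how heavy the tails must be for the band centre to localize, or what replaces Eq. (2) when it does. We answer both questions for the zero mode of the chiral Lévy matrix, using estimates that involve all $N$ components and are uniform in $\mu$. The control parameter turns out to be $\mu\ln N$: the threshold $q_c=\mu/2$ becomes $q_c=(\mu\ln N)/2$, and the transition occurs when it reaches $1$.

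For independent components, such a transition is the classical freezing of the Random Energy Model [11,12]. Freezing also occurs for the zero mode of two-dimensional Dirac fermions [13], and a chiral tree is studied in [14]. The new step here is to show that the components of the Lévy zero mode behave as independent variables. This is exact for complex entries, and holds asymptotically for the large components in the real case.

Section II defines the model. Section III derives the law of the zero mode (Theorem 1). Section IV gives ergodicity at fixed $\mu$ (Theorem 2) and the statistics of the largest components. Section V proves the transition (Theorem 3), and Section VI compares the resulting spectra with Eq. (2).

## II. Chiral Lévy matrices

### A. Model and notations

Let $\mathbb K=\mathbb R$ with $\beta=1$, or $\mathbb K=\mathbb C$ with $\beta=2$. Put $n=N-1\ge1$, and let $X$ be an $n\times N$ matrix with independent identically distributed entries. We call the entries *stable* if they are copies of the $\mathbb K$-valued variable $\zeta$ with

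$$\mathbb E\,e^{i\,\mathrm{Re}(\bar\lambda\zeta)}=e^{-|\lambda|^\mu},\qquad 0<\mu\le2 .\tag{3}$$

We call them *power-law* if they are real with the density used in [1],

$$\frac{\mu}{2|z|^{1+\mu}}\quad\text{for } |z|\ge1 .\tag{4}$$

The entries are taken stable until Section V.

The chiral Lévy matrix and one block of its square are

$$H=\begin{pmatrix}0&X\\X^\dagger&0\end{pmatrix},\qquad \mathcal H=X^\dagger X .$$

The diagonal elements of $\mathcal H$ are sums of squares of Lévy variables, and its off-diagonal elements are sums of products. These are the statistics on which the expansion of [1] rests.

Almost surely, $X\psi=0$ has a unit solution $\psi\in\mathbb K^N$ that is unique up to a phase. It does not depend on the overall scale of $X$. We write $w_1\ge\dots\ge w_N$ for the ordered weights $|\psi(i)|^2$. The useful variables are

$$x_i=\frac{|\psi(i)|^\mu}{\sum_j|\psi(j)|^\mu},\qquad \sum_i x_i=1,\tag{5}$$

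whose ordered values are $x_{(1)}\ge\dots\ge x_{(N)}$.

### B. The stable bridge

Let $P_t$ be the density of $t^{1/\mu}\zeta$. It is bounded and continuous by Eq. (3). It is positive and radially non-increasing, because $\zeta$ is a mixture of centred Gaussians. In particular $|z|^\beta P_t(z)\le1$.

Let $p_t=P_t^{\otimes n}$. Then $p_t*p_{t'}=p_{t+t'}$. If $X_i$ is a column of $X$ and $v\in\mathbb K\setminus\{0\}$, the vector $vX_i$ has density $p_{|v|^\mu}$.

The stable bridge $B:[0,1]\to\mathbb K^n$ starts and ends at $0$. Its increments over a partition into intervals of lengths $t_1,\dots,t_r$ have density

$$\frac1{p_1(0)}\prod_{l=1}^r p_{t_l}(z_l)\quad\text{on}\quad z_1+\dots+z_r=0 .\tag{6}$$

We use only these finite-dimensional laws. The $n$ coordinates of $B$ are independent, and permuting increments over intervals of equal length does not change the joint law.

## III. Probability distribution of the zero mode

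### A. Density of the variables $x_i$

We begin with a change of variables of Kac–Rice type. The ratios $v_i=\psi(i)/\psi(N)$ solve $X_N=-\sum_{i\le n}v_iX_i$. Conditioning on $X_1,\dots,X_n$ shows that $v\in\mathbb K^n$ has density

$$\mathbb E\Big[|\det(X_1,\dots,X_n)|^\beta\,p_1\Big(-\sum_{i\le n}v_iX_i\Big)\Big]=\frac{\Phi(|v_1|^\mu,\dots,|v_n|^\mu,1)}{\prod_{i\le n}|v_i|^\beta}.\tag{7}$$

Here we have substituted $z_i=v_iX_i$ and defined

$$\Phi(y_1,\dots,y_N)=\int|\det(z_1,\dots,z_n)|^\beta\prod_{i=1}^Np_{y_i}(z_i)\,dz_1\cdots dz_n,\qquad z_N=-\sum_{i\le n}z_i .$$

The function $\Phi$ is symmetric, since any $n$ of the vectors $z_1,\dots,z_N$ give the same $|\det|$ and the same volume element. It is homogeneous of degree zero, since the scaling $y\to cy$, $z\to c^{1/\mu}z$ produces the factor $c^{\beta n(1-N+n)/\mu}=1$.

Eq. (7) depends only on the moduli $|v_i|$. So the phases of the $v_i$ are independent, uniform, and independent of $x$. The radial part of $dv_i/|v_i|^\beta$ is proportional to $d\ln(x_i/x_N)$, and

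$$\prod_{i\le n}d\ln\frac{x_i}{x_N}=\frac{dx_1\cdots dx_n}{x_1\cdots x_N}.$$

Hence $x$ has, on the open simplex, the positive symmetric density

$$\rho(x)\propto\frac{\Phi(x)}{x_1\cdots x_N}.\tag{8}$$

### B. Exchange of mass between two sites

Fix $x_3,\dots,x_N$, and write $x_1=t\ell$ and $x_2=(1-t)\ell$. Let $\Delta_3,\dots,\Delta_N$ be the increments of $B$ over consecutive subintervals of $[\ell,1]$ of lengths $x_3,\dots,x_N$. By Eqs. (6) and (8), the dependence of $\rho$ on $t$ is

$$\rho\propto\frac{f(t)}{t(1-t)},\qquad f(t)=\mathbb E|b(t)|^\beta,\qquad b(t)=\det\big(B(t\ell),\Delta_3,\dots,\Delta_N\big).\tag{9}$$

The symmetry of $\Phi$ gives $f(t)=f(1-t)$.

The function $f$ is finite and continuous. Indeed, an increment of one coordinate of $B$ over a length $u<1$ has an $L^\beta$ norm $\nu(u)$ given by

$$\nu(u)^\beta=\frac{\mathbb E\big[|u^{1/\mu}\zeta|^\beta P_{1-u}(u^{1/\mu}\zeta)\big]}{P_1(0)}\le\frac1{P_1(0)},$$

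and $\nu(u)\to0$ as $u\to0$ by bounded convergence. Expanding the determinant and using the independence of its rows, we get

$$\|b(t)-b(t')\|_{L^\beta}\le n!\,\nu(\ell|t-t'|)\prod_{i\ge3}\nu(x_i).$$

The determinant is linear in its first column. Moreover $b(0)=b(1)=0$, because $B(\ell)=-\sum_{i\ge3}\Delta_i$. Therefore, for every integer $L$,

$$J_l=b\Big(\frac lL\Big)-b\Big(\frac{l-1}L\Big),\quad 1\le l\le L,\quad\text{are exchangeable and sum to }0 .\tag{10}$$

This is the only further property of the model that Sections III and IV use.

### C. Case of complex entries

For $\beta=2$, exchangeability gives

$$f(k/L)=k\,\mathbb E|J_1|^2+k(k-1)\,\mathbb E\,\mathrm{Re}(J_1\bar J_2).$$

This vanishes at $k=L$, so it is proportional to $k(L-k)$. Thus $f(t)/(t(1-t))$ takes the same value at any two rationals of $(0,1)$, and is constant by continuity.

By Eq. (9), $\rho$ does not change when mass is moved between two coordinates. Finitely many such moves connect any two points of the open simplex, so $\rho$ is constant. We have proved the following.

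**Theorem 1.** *For complex stable entries, every $N\ge2$ and every $0<\mu\le2$, the vector $x$ is uniform on the simplex. The zero mode has, up to a common factor, the law of*

$$\big(e^{i\phi_j}\,\mathcal E_j^{1/\mu}\big)_{1\le j\le N},\tag{11}$$

*where the uniform phases $\phi_j$ and the mean-one exponential variables $\mathcal E_j$ are all independent.*

Let $g$ be a standard complex Gaussian, and let $S$ be an independent positive variable with $\mathbb E e^{-uS}=e^{-u^{\mu/2}}$. Then $|g|^2/S$ has the law of $\mathcal E_1^{2/\mu}$. So Eq. (11) is the complex counterpart of the limit found in [7], but it holds at finite size and for all components jointly.

### D. Case of real entries

For $\beta=1$, Eq. (10) yields two inequalities.

(i) For $k<k'$, the mean of $J_1,\dots,J_{k'}$ is the average of the means over all subsets of size $k$. Hence $f(k'/L)/k'\le f(k/L)/k$. By continuity,

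$$f(t)/t\ \text{ is non-increasing.}\tag{12}$$

(ii) Take $2L$ increments. Swapping $J_l$ and $J_{L+l}$ shows that the differences $J_l-J_{L+l}$ can be multiplied by independent random signs without changing their joint law. Khintchine's inequality $\mathbb E|\sum\pm a_l|\ge(\frac12\sum a_l^2)^{1/2}$ [15] and Cauchy–Schwarz then give

$$2f(\tfrac12)=\mathbb E\Big|\sum_{l\le L}(J_l-J_{L+l})\Big|\ge\sqrt{\frac L2}\;\mathbb E|J_1-J_2|\ge\sqrt{\frac L2}\;f\Big(\frac1{2L}\Big).$$

The last step uses $J_1=\frac1{2L}\sum_{l\le 2L}(J_1-J_l)$. For $t\le1/2$, choose $L=\lceil1/(2t)\rceil\le1/t$. Together with Eq. (12), this gives

$$2t\,f(\tfrac12)\le f(t)\le 2Lt\,f\Big(\frac1{2L}\Big)\le\sqrt{32t}\;f(\tfrac12).\tag{13}$$

These inequalities imply two properties with constants independent of $N$ and $\mu$. Both hold trivially in the complex case.

**Property A.** *Given all coordinates other than $x_i$ and $x_j$, the fraction $t=x_i/(x_i+x_j)$ has density at most $4/\sqrt{t(1-t)}$.*

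Indeed, by Eq. (13) and symmetry, $f(t)/(t(1-t))$ lies between $2f(\frac12)$ and $8f(\frac12)/\sqrt{t(1-t)}$.

**Property B.** *If two points $x,x'$ of the open simplex differ only in coordinates where both are at least $\tau$, then*

$$|\ln\rho(x)-\ln\rho(x')|\le\frac{\|x-x'\|_1}{2\tau}.$$

By Eqs. (9) and (12), $x_j\rho(x)$ cannot increase when a mass $d$ moves from site $j$ to another site. So $\ln\rho$ rises by at most $\ln\frac{x_j}{x_j-d}$, which is at most $d/\tau$ when $x_j-d\ge\tau$. One passes from $x$ to $x'$ by moving a total mass $\frac12\|x-x'\|_1$ from the sites in excess to the sites in deficit. Exchanging $x$ and $x'$ gives the opposite bound.

## IV. Statistics of the largest components

### A. Moments and ergodicity at fixed $\mu$

By Property A, for each $k\ge2$ the conditional mean of $t^{k-1}(1-t)$ is at least a constant $c_k>0$. Apply this to the pair $(x_1,x_{r+1})$ and use $x_1+x_{r+1}\ge x_1$:

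$$\mathbb E[x_1^kx_2\cdots x_r]\le c_k^{-1}\,\mathbb E[x_1^{k-1}x_2\cdots x_{r+1}].$$

For an integer $p\le N$, iteration bounds $\mathbb E x_1^p$ by a constant times $\mathbb E[x_1\cdots x_p]$. By symmetry and $\sum x_i=1$, the latter is at most $1/(N(N-1)\cdots(N-p+1))$. The case $N<p$ is trivial. So the empirical moments satisfy

$$M_p=\frac1N\sum_i(Nx_i)^p,\qquad \mathbb E M_p\le C_p ,\tag{14}$$

with $C_p$ independent of $N$ and $\mu$.

For real $r\ge1$, we have $M_r\ge1$, and $M_r$ is bounded in probability. For $0<r<1$, we have $1/M_{2-r}\le M_r\le1$ by Cauchy–Schwarz and concavity. Since $Y_q=N^{1-q}M_{2q/\mu}/M_{2/\mu}^{\,q}$, we obtain the next result. Its second part follows from Theorem 1 and the law of large numbers.

**Theorem 2.** *For real or complex stable entries, fixed $0<\mu\le2$ and fixed $q>0$, the variable $\ln(N^{q-1}Y_q)$ is bounded in probability as $N\to\infty$. For complex entries, in probability,*

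$$N^{q-1}Y_q\to\frac{\Gamma(1+2q/\mu)}{\Gamma(1+2/\mu)^q}.$$

From now on, $\mu=\mu_N\in(0,2]$ is an arbitrary sequence. We fix a small $\eta>0$ and take $N$ large.

### B. Choice of a threshold

Let $A_k=\frac1k\sum_{l\le k}x_{(l)}$. Let $m$ be the largest $k\le N-1$ such that $A_k\le(1+\eta)x_{(k+1)}$, with $m=0$ if there is none. When $m\ge1$, define the threshold and the mean excess above it by

$$\tau=x_{(m+1)},\qquad a=A_m-\tau\le\eta\tau .$$

(i) *There is $\delta=\delta(\eta)>0$ such that $\mathbb P(m<\delta N)\le\eta$ for large $N$.*

For $m<k<N$ we have $x_{(k+1)}\le(1-\eta/2)A_k$, and hence

$$A_{k+1}\le A_k\Big(1-\frac{\eta}{2(k+1)}\Big).$$

Suppose that $m<\delta N$ with $\delta<1/2$, and put $k_0=\lceil\delta N\rceil$. Multiplying these inequalities gives $1/N=A_N\le(2\delta)^{\eta/2}A_{k_0}$. With $p=\lceil4/\eta\rceil$, convexity then gives

$$M_p\ge\delta\,(NA_{k_0})^p\ge\frac1{4\delta}.$$

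By Eq. (14), this has probability at most $4\delta C_p$. It remains to choose $\delta$ small.

(ii) *The event $\{m\ge\delta N,\ \tau>a\sqrt{\ln N}\}$ has probability tending to zero.*

Put $h=1/\sqrt{\ln N}$. On this event, at least $m/2$ coordinates lie in $[\tau,(1+2h)\tau]$. Every pair of them has a fraction $t$ within $h/2$ of $1/2$. By Property A, the mean number of such pairs is $O(hN^2)$. Markov's inequality bounds the probability by $O(h/\delta^2)$.

### C. Probability distribution of the spacings above the threshold

We now adapt Rényi's representation of exponential order statistics [16].

Since $kA_k=1-\sum_{l>k}x_{(l)}$, the event $\{m=k\}$ is determined by $x_{(k+1)},\dots,x_{(N)}$. Condition on a value $m\ge\delta N$ and on these lower coordinates, which also fixes $\tau$ and $a$. The variables

$$s_k=\frac{k\,(x_{(k)}-x_{(k+1)})}{ma},\qquad 1\le k\le m,$$

then range over the whole unit simplex. The inverse map $x_{(k)}=\tau+ma\sum_{l=k}^ms_l/l$ is affine, so their density is proportional to $\rho(x(s))$. Also $\|x(s)-x(s')\|_1\le ma\|s-s'\|_1$. By Property B, the logarithm of the density of $s$ is Lipschitz in $\ell^1$ with constant $\eta m/2$.

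Put $K=\lfloor N/\sqrt{\ln N}\rfloor$, so that $K/m\to0$. For $k\le K$, define

$$r_k=1-s_1-\dots-s_k,\qquad y_k=\ln\frac{r_{k-1}}{r_k},\qquad\text{so that}\quad s_k=r_{k-1}(1-e^{-y_k}).$$

Given $y_1,\dots,y_{k-1}$, write $(s_{k+1},\dots,s_m)=r_{k-1}e^{-y_k}\omega$, with $\omega$ in a unit simplex. The volume element is proportional to $e^{-(m-k)y_k}dy_k\,d\omega$. Changing $y_k$ by $d$ at fixed $\omega$ moves $s$ by at most $2|d|$ in $\ell^1$.

After integration over $\omega$, the conditional density of $y_k$ is therefore $e^{-(m-k)y}$ times a function whose logarithm is $\eta m$-Lipschitz. Its conditional tail probability $G_k(y)$ satisfies

$$e^{-(m-k+\eta m)y}\le G_k(y)\le e^{-(m-k-\eta m)y}.$$

The variables $e_k=-\ln G_k(y_k)$ are exactly independent mean-one exponentials. For $k>K$, and on the event $m<\delta N$, we supply auxiliary independent ones.

The tail bounds give $my_k=(1+O(\eta))e_k$ for all $k\le K$, with an absolute implied constant. In particular $\sum_{k\le K}y_k\to0$ in probability. So, with probability tending to one, also $ms_k=(1+O(\eta))e_k$ for all $k\le K$. Summing the spacings gives

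$$x_{(1)}-x_{(k)}=(1+O(\eta))\,aR_k,\qquad R_k=\sum_{l<k}\frac{e_l}l,\qquad k\le K .$$

The series $\sum(e_l-1)/l$ converges almost surely, so

$$\sup_k|R_k-\ln k|<\infty\quad\text{almost surely.}\tag{15}$$

By (ii), outside an event of vanishing probability, $x_{(K)}\le\tau+ma/K\le3a\sqrt{\ln N}$. Taking $k=K$ above then gives $x_{(1)}=(1+O(\eta))\,a\ln N$. Since $\eta$ is arbitrary, we have proved the following.

**Proposition.** *Take real or complex stable entries, any sequence $\mu_N\in(0,2]$, and $\epsilon>0$. For large $N$ there is a coupling with independent mean-one exponentials $e_l$ such that, with probability at least $1-\epsilon$, the ratios $u_k=x_{(k)}/x_{(1)}$ satisfy*

$$(1-\epsilon)\frac{R_k}{\ln N}\le1-u_k\le(1+\epsilon)\frac{R_k}{\ln N}\qquad\text{for all }k\le K .\tag{16}$$

## V. Analysis of the Inverse Participation Ratios for $\mu\simeq2T/\ln N$

For $0\le r\le\infty$, define

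$$\kappa(r)=\sup_{0<u\le1}\,[1-u+r\ln u]=\begin{cases}1-r+r\ln r,& r\le1,\\ 0,& r\ge1,\end{cases}$$

with $\kappa(0)=1$ and $\kappa(\infty)=0$.

**Theorem 3.** *Suppose that $T_N=\frac12\mu_N\ln N\to T\in[0,\infty]$. Let the entries be real stable or complex stable, or let them be power-law with $\mu_N\to0$.*

*(a) For every $q>0$, in probability,*

$$\frac{\ln Y_q}{\ln N}\to\kappa\Big(\frac qT\Big)-q\,\kappa\Big(\frac1T\Big).\tag{17}$$

*(b) For $0<T<\infty$ and $\gamma>0$, the number of weights $w_k\ge w_1N^{-\gamma}$ is $N^{1-e^{-T\gamma}+o(1)}$, where $o(1)\to0$ in probability.*

*(c) In probability, $w_1\to0$ if $T\ge1$, and $w_1\to1$ if $T=0$.*

*(d) If $0<T<1$, the weights converge in finite-dimensional distributions to the Poisson–Dirichlet sequence*

$$W_k=\frac{\Pi_k^{-1/T}}{\sum_l\Pi_l^{-1/T}},$$

*where $\Pi_1<\Pi_2<\cdots$ is a Poisson process of rate one on $(0,\infty)$. For $q>T$, $Y_q$ converges in law to $\sum_kW_k^q\in(0,\infty)$. In particular $\mathbb E Y_2\to1-T$.*

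Subsections A and B treat stable entries, and subsection C treats power-law entries. We use the sums

$$\Sigma_q=\sum_k\Big(\frac{w_k}{w_1}\Big)^q=\sum_ku_k^{\,q\ln N/T_N},\qquad Y_q=\frac{\Sigma_q}{\Sigma_1^q},\qquad w_1=\frac1{\Sigma_1}.$$

### A. Multifractal exponents

Eqs. (15) and (16), together with the monotonicity of $u_k$ for $k>K$, give

$$\max_{k\le N}\Big|u_k-1+\frac{\ln k}{\ln N}\Big|\to0\quad\text{in probability.}\tag{18}$$

The condition $w_k\ge w_1N^{-\gamma}$ is equivalent to $u_k\ge e^{-T_N\gamma}$, so (b) follows.

The terms of $\Sigma_q$ are non-increasing. So $\Sigma_q$ lies between $\max_kk(w_k/w_1)^q$ and $1+\ln N$ times this maximum. By Eq. (18),

$$\frac{\ln\Sigma_q}{\ln N}=\max_k\Big[1-u_k+\frac q{T_N}\ln u_k\Big]+o(1).$$

The points $u_k$ become dense in $[0,1]$ and include $u_1=1$. The maximum therefore tends to $\kappa(q/T)$, including when $T=0$ or $T=\infty$. This proves (a).

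### B. Weights of the dominant sites

For $T>0$, Eq. (16) shows that any finite number of the ratios $w_k/w_1$ converge jointly in law to $e^{-R_k/T}$.

(i) If $T\ge1$, then $\sum_ke^{-R_k/T}=\infty$ almost surely, by Eq. (15). Hence $\Sigma_1\to\infty$ and $w_1\to0$ in probability.

(ii) If $q>T$, choose $\epsilon$ small and $q'>1$ such that $(1-\epsilon)q/T_N\ge q'$ for large $N$. On the event of Eq. (16),

$$(w_k/w_1)^q\le e^{-q'R_k}\qquad\text{for }k\le K,$$

and this bound is summable by Eq. (15). The terms with $k>K$ add up to at most $Nu_K^{\ln N}$, which tends to zero in probability because $u_K$ does. The tails of $\Sigma_q$ are thus uniformly small in probability.

For $T=0$, we can take $q'$ arbitrarily large, so $\Sigma_1\to1$. This completes (c).

For $0<T<1$ and $q>T$, the sums $\Sigma_q$ and $\Sigma_1$ converge jointly with the ratios $w_k/w_1$ to the corresponding series. The variables $l\ln(\Pi_{l+1}/\Pi_l)$ are independent mean-one exponentials, so $(e^{R_k})_k$ has the law of $(\Pi_k/\Pi_1)_k$. This proves (d). The limit of $\mathbb E Y_2$ follows from $Y_2\le1$ and the classical identity $\mathbb E\sum_kW_k^2=1-T$ [17].

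### C. Case of power-law entries

Assume $\mu\to0$. We couple a real stable matrix $X$ to a power-law matrix $X'$ so that their zero modes differ by less than any power of $N$.

(i) *Coupling of the large entries.* For $\mu<1$, the stable density has the convergent expansion [18]

$$P_1(z)=\frac1{\pi|z|}\sum_{k\ge1}(-1)^{k+1}\frac{\Gamma(1+k\mu)}{k!}\sin\Big(\frac{k\pi\mu}2\Big)|z|^{-k\mu}.$$

We have $\Gamma(1+k\mu)\le k!$, $\Gamma(1+\mu)\ge\frac12$ and $|\sin k\varphi|\le k|\sin\varphi|$. So, uniformly in $\mu\le\frac12$ and $|z|^\mu\ge2$,

$$P_1(z)=\frac{c\mu}{2|z|^{1+\mu}}\big(1+O(|z|^{-\mu})\big),\qquad c=\frac{2\,\Gamma(1+\mu)}{\pi\mu}\sin\frac{\pi\mu}2\le1 .$$

Multiply the power-law entries by $c^{1/\mu}$, so that their density is exactly this leading term on $|z|^\mu\ge c$.

In both laws, replace by zero every value with $|z|^\mu\le\Lambda=N^{3/4}$. The $\chi^2$ divergence between the two truncated laws is $O(\Lambda^{-3})$: the tails contribute $O(\int_\Lambda^\infty u^{-4}du)$, and the atoms at zero contribute $O(\Lambda^{-4})$. The relative entropy between the truncated matrices is then $O(N^2\Lambda^{-3})=O(N^{-1/4})$. By Pinsker's inequality, they can be coupled to coincide with probability tending to one. On that event,

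$$\|X-X'\|\le2N^{1+\frac3{4\mu}} .\tag{19}$$

(ii) *Gap above the zero mode.* Let $\sigma$ be the smallest nonzero singular value of $X$. Let $d_k$ be the distance from row $k$ to the span of the other rows. Then

$$\sigma^{-2}\le\mathrm{tr}\,(XX^\dagger)^{-1}=\sum_kd_k^{-2}.$$

Replace row $k$ by an independent copy. The new zero mode is orthogonal to the other rows and independent of the original row $k$. By stability, $d_k$ is therefore at least a variable distributed as

$$|\zeta|\Big(\sum_i|\psi(i)|^\mu\Big)^{1/\mu}=|\zeta|\,w_1^{1/2}x_{(1)}^{-1/\mu}\ge|\zeta|\,N^{-1/2}x_{(1)}^{-1/\mu}.$$

Eq. (14) with $p=48$ gives $\mathbb P(x_{(1)}>N^{-15/16})=O(N^{-2})$. For $\mu\le1/64$, Esseen's concentration inequality [19] and the bound $e^{-u}\le Cu^{-32}$ give

$$\mathbb P(|\zeta|\le d)\le Cd\int_0^{1/d}e^{-\lambda^\mu}d\lambda\le C'd^{\,32\mu},$$

with absolute constants. So $\mathbb P(|\zeta|^\mu\le N^{-1/16})=O(N^{-2})$. A union bound over the rows yields, with probability $1-O(1/N)$,

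$$\sigma\ge N^{-1+\frac7{8\mu}} .\tag{20}$$

(iii) *Comparison of the zero modes.* The zero mode $\psi'$ of $X'$ satisfies $\|X\psi'\|\le\|X-X'\|$. By Eqs. (19) and (20), its component orthogonal to $\psi$ has norm at most $2N^{2-1/(8\mu)}$. For a suitable sign, $\|\psi-\psi'\|$ is thus smaller than any fixed power of $1/N$, with probability tending to one.

Since $w_1\ge1/N$ and $Y_q\ge\min(1,N^{1-q})$, statements (a), (c) and (d) pass from $\psi$ to $\psi'$. So does (b), because its exponent is continuous in $\gamma$. This completes the proof of Theorem 3.

## VI. The two phases and the critical case

The following formulas are special cases of Theorem 3, under its assumptions.

### A. Localized phase $0<T<1$

The threshold is $q_c=T$. We have $D(q)=0$ for $q>q_c$, and

$$D(q)=\frac{1-\frac q{q_c}+\frac q{q_c}\ln\frac q{q_c}}{1-q}\quad\text{for }0<q<q_c .$$

This differs from Eq. (2) by the logarithmic term. The counting exponent $1-e^{-q_c\gamma}$ is strictly concave, and the linear spectrum $q_c\gamma$ of [1] is its tangent at $\gamma=0$.

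For $\frac12<T<1$, the ratio $Y_2$ has a positive limit in law, while $Y_{1/2}=N^{\kappa(1/(2T))+o(1)}$ diverges as a power of $N$. For this eigenvector, the two criteria of Cizeau and Bouchaud therefore give two distinct transitions, at $\mu\ln N=1$ and at $\mu\ln N=2$.

### B. Delocalized phase $1<T<\infty$

All weights tend to zero, and

$$D(q)=\begin{cases}1-\dfrac{q\ln q}{T(q-1)},&0<q\le T,\\[3mm] \dfrac q{q-1}\Big(1-\dfrac{1+\ln T}T\Big),&q\ge T .\end{cases}$$

The continuous extension at $q=1$ is $1-1/T$. The zero mode is multifractal for every such $T$, and $D(q)=1$ is recovered only at $T=\infty$.

### C. The critical case $T=1$

The largest weight tends to zero, but $D(q)=0$ for $q>1$. For smaller indices,

$$D(q)=1+\frac{q\ln q}{1-q},\qquad 0<q<1 .$$

As in the scenario of [1], the critical spectrum is the continuous limit of the localized one. However, it is positive on all of $0<q<1$. For instance $D(\frac12)=1-\ln2$, where the Strong Multifractality spectrum vanishes.

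## VII. Conclusion

We have expressed the law of the zero mode of a chiral stable matrix through a determinant of increments of a stable bridge. Exchangeability of these increments fixes the law exactly for complex entries, and controls it uniformly in $\mu$ for real entries.

For fixed $\mu$ and stable entries, the zero mode is ergodic. It is neither localized for $\mu<1$ nor critical at $\mu=1$.

For size-dependent $\mu$ and the entries of Theorem 3, the largest weight tends to zero in probability if and only if $\liminf\mu_N\ln N\ge2$, as one sees by passing to subsequences. In the chiral ensemble, the complete localization predicted by the strong disorder expansion is therefore impossible for $\mu\ge2/\ln N$, and the constant $2$ is sharp for the zero mode.

These results concern one eigenvector. They do not show that the other eigenvectors are localized for $T<1$. Whether the median eigenvector of the non-chiral symmetric Lévy matrix has the same transition remains open.
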